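# A Sharp Rank Threshold for Structure Identifiability of an NDS to Be a Generic Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a linear time invariant networked dynamic system (NDS) is called identifiable when no two well-posed, otherwise unconstrained, real subsystem connection matrices give the same transfer function matrix. Zhou proved identifiability under two normal rank hypotheses on each subsystem, and conjectured that in general it is a generic property of the subsystem parameters. We determine how far the hypotheses can be relaxed before this conjecture fails. If the whole NDS misses them by at most one unit of rank, the conjecture holds for every rational parametrization, and three matrix ranks from one subsystem decide identifiability. With two units it is false, even for two subsystems whose nonzero entries are independent gains. In fact, up to a monomial change of coordinates and free coordinates, identifiability of such a pair can impose any semialgebraic condition, defined over the rationals, on nonzero gains. Verifying it is complete for the universal theory of the reals. The conjecture also fails for every number $N\ge2$ of subsystems with three internal signals each.

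## I. Introduction

In many networked dynamic systems (NDSs), the subsystems are well modeled while their interactions must be estimated from data. A designer then needs to know whether the chosen subsystems allow these interactions to be recovered, whatever they turn out to be. Subsystem parameters are rarely exact, so it also matters whether the answer depends on their values.

Two kinds of network model are common. In the first, signals are nodes and transfer functions are edges. There, generic identifiability under full excitation has a graph characterization [2], and local identifiability is a generic property [3]. Hansson recently showed that generic local identifiability does not imply its global counterpart [4]. In the second kind, which is studied here, known subsystems are joined by an unknown subsystem connection matrix (SCM).

For this second model, van Waarde, Tesi and Camlibel gave constant kernel conditions for output coupled subsystems [5]. Zhou [1] allowed general subsystems that depend on their parameters through a linear fractional transformation (LFT). He proved identifiability when two transfer function matrices (TFMs) of each subsystem have full normal column rank and full normal row rank, respectively. He also gave exact pairwise tests for two special classes. Zhou and Yin [6] later stated rank conditions for identifiability at one prescribed SCM.

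The last section of [1] conjectures that structure identifiability is a generic property, as controllability is [7]. The answer would then be determined by how signals and parameters are connected inside the subsystems. That section also asks for a computationally scalable exact criterion. We know of no earlier resolution of the conjecture.

In this paper, the rank missing from Zhou's hypotheses, summed over all subsystems, is called the total deficiency. We prove the following.

- With total deficiency at most one, the conjecture is true, and there is an exact test involving a single subsystem (Theorem 1 and Corollary 1).
- With total deficiency two, a pair of zero-pattern subsystems can encode any semialgebraic set over $\mathbb Q$ in its nonzero gains (Theorem 3). The threshold is therefore sharp. No general test runs in time polynomial in the size of the subsystem models unless P = NP.
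- When the deficiency may grow with the network, the conjecture fails at every size $N\ge2$ for two fixed patterns with three internal signals each (Theorem 4).

All results use the definition of [1], which concerns every pair of well-posed real SCMs. The weaker requirement of identifiability at almost every SCM [6] is not addressed.

The conjecture fails because real polynomial equations can be solvable on one open set of coefficients and unsolvable on another. This effect is known in output feedback pole placement [8], [9]. Our universality proof uses von Staudt's encoding of arithmetic by incidences, as in the work of Mnëv [10] and Shor [11]. The new step is to turn identifiability of two simple subsystems, with an unconstrained SCM, into such an incidence problem.

Section II gives the model and preliminaries. Section III derives exact criteria, and Section IV studies parameter dependence. Section V presents a four-state counterexample, and Section VI concludes. The longer proofs are in the appendix.

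We write $\tau=\lambda^{-1}$, where $\lambda$ is the Laplace or $\mathcal Z$ variable, and $\mathbb F=\mathbb R(\tau)$. Kernels and images of TFMs are taken over $\mathbb F$. For a vector $f$ over $\mathbb F$, $\operatorname{sp}(f)\subset\mathbb F$ is the *real* span of its entries. For a set $\mathcal J$ of integers, $\langle\mathcal J\rangle$ is the real span of the $\tau^j$ with $j\in\mathcal J$. The symbol $\operatorname{col}$ denotes vertical stacking.

## II. Problem Description and Some Preliminaries

Following [1], subsystem $i$ of an NDS with $N$ subsystems is

$$
\begin{bmatrix}\delta x(i)\\ z(i)\\ y(i)\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D_u(i)\end{bmatrix}
\begin{bmatrix}x(i)\\ v(i)\\ u(i)\end{bmatrix}. \tag{1}
$$

Here $\delta$ is differentiation or the forward shift. The signals $u,y$ are external and $v,z$ are internal. Dropping the index $i$ means stacking signals and assembling matrices block diagonally. The interactions are $v=\Phi z$. We make two assumptions.

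- **A.1)** Each subsystem has at least one internal input and one internal output.
- **A.2)** The SCM $\Phi$ is any real matrix for which $I-\Phi A_{zv}$ is invertible. Such an SCM is called *admissible*. Self-connections are allowed.

Let $G_{yu},G_{yv},G_{zu},G_{zv}$ be the block diagonal TFMs of the unconnected subsystems. The TFM of the NDS is

$$
H(\Phi)=G_{yu}+G_{yv}\Phi(I-G_{zv}\Phi)^{-1}G_{zu}.
$$

**Definition 1.** The NDS is *structure identifiable*, or simply *identifiable*, if $\Phi\mapsto H(\Phi)$ is injective on the admissible SCMs.

By [1, Theorem 1], this is equivalent to the time domain definition used there.

**Definition 2.** The *deficiency* of the NDS is $(d_y,d_u)$, where $d_y=\dim\ker G_{yv}$ and $d_u=\dim\ker G_{zu}^T$. Its *total deficiency* is $d_y+d_u$.

Both numbers are sums over the subsystems. The hypotheses of [1, Theorem 2] say exactly that $d_y=d_u=0$.

**Definition 3.** In a *rational family*, the entries in (1) are rational functions of a real parameter vector $w$. Identifiability is a *generic property* of the family if it holds for almost all $w$ or fails for almost all $w$.

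Every LFT parametrization is a rational family. The simplest one is a *zero pattern*, in which each entry is either zero or an independent parameter, called a gain.

To *transpose* a subsystem is to transpose the matrix in (1). Transposing all subsystems and $\Phi$ transposes $H$. This preserves identifiability and exchanges $d_y$ with $d_u$.

The first lemma restates an identity from [1]. Its second part is a constant kernel condition of the kind used in [5], [6].

**Lemma 1.** Let the columns of $K$ be a basis of $\ker G_{yv}$, and the rows of $L$ a basis of the left kernel of $G_{zu}$.

(a) Let $\Phi_1,\Phi_2$ be admissible and $\Delta=\Phi_1-\Phi_2$. Then $H(\Phi_1)=H(\Phi_2)$ if and only if

$$
\Delta\,\ker\big[L(I-G_{zv}\Phi_1)\big]\subset\operatorname{im}\big[(I-\Phi_2G_{zv})K\big]. \tag{2}
$$

(b) If $d_u=0$, the NDS is unidentifiable if and only if $\dim\operatorname{sp}(k-\Phi G_{zv}k)\le1$ for some admissible $\Phi$ and some nonzero $k\in\ker G_{yv}$.

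*Proof.* We have

$$
H(\Phi_1)-H(\Phi_2)=\big[G_{yv}(I-\Phi_2G_{zv})^{-1}\big]\,\Delta\,\big[(I-G_{zv}\Phi_1)^{-1}G_{zu}\big].
$$

The image of the last factor is the kernel in (2), and the kernel of the first factor is the image in (2). This proves (a).

If $d_u=0$, the kernel in (2) is the whole space. A nonzero column of $\Delta$ then equals $(I-\Phi_2G_{zv})k$ for some $k\in\ker G_{yv}$. Conversely, the vector in (b) is nonzero, so it is an $\mathbb F$-multiple of a real vector $d\ne0$. Take $\Phi_2=\Phi$ and $\Phi_1=\Phi+\varepsilon de_1^T$ with $\varepsilon\neq0$ small. ◇

**Lemma 2.** Let $\Gamma_0,\Gamma_1$ be subspaces of equal dimension in a finite dimensional real space. Every subspace $C$ that meets each of them only in $0$ lies in a common complement of them.

*Proof.* While $C+\Gamma_0$ and $C+\Gamma_1$ are proper subspaces, enlarge $C$ by a vector outside their union. ◇

## III. NDS Structure Identifiability with a Small Deficiency

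If $d_y=d_u=0$, then (2) forces $\Delta=0$, which recovers Zhou's theorem. One missing rank can still be handled by linear algebra.

**Theorem 1.** Assume that $(d_y,d_u)=(1,0)$, and let subsystem $i$ be the deficient one. Choose a polynomial vector $k(\tau)\neq0$ such that $G_{yv}(i)k=0$ and $G_{zv}(i)k$ is polynomial. Let the columns of $\operatorname{col}(R_v,R_z)$ be the coefficient vectors of $\operatorname{col}(k,G_{zv}(i)k)$. Then the NDS is identifiable if and only if

$$
\operatorname{rank}\begin{bmatrix}R_v\\R_z\end{bmatrix}\ \ge\ 2+\min\big\{\operatorname{rank}R_z,\ \operatorname{rank}\big(R_z-A_{zv}(i)R_v\big)\big\}. \tag{3}
$$

The case $(d_y,d_u)=(0,1)$ follows by transposition.

The proof is in the appendix. Condition (3) involves neither the SCM nor the other subsystems.

To study total deficiency two, we use one class of zero patterns. Let $\mathcal K,\mathcal J$ be disjoint nonempty finite sets of positive integers. The *tapped chain* $\Sigma(\mathcal K,\mathcal J)$ is

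$$
\begin{aligned}
&\delta x_1=a_1v_1,\qquad \delta x_j=a_jx_{j-1}\quad(2\le j\le\max(\mathcal K\cup\mathcal J)),\\
&y=c_0v_2+\sum_{j\in\mathcal K}c_jx_j,\qquad z_j=b_jx_j+b_j'u_j\quad(j\in\mathcal J).
\end{aligned}
$$

It is a chain of delays or integrators. One sensor reads the taps in $\mathcal K$, and the taps in $\mathcal J$ supply the internal outputs. **All gains of a chain are assumed nonzero.**

The kernel of its $G_{yv}$ is spanned by $k=\operatorname{col}(1,\kappa)$, where

$$
\kappa=-c_0^{-1}\sum_{j\in\mathcal K}c_j\,a_1\cdots a_j\,\tau^j. \tag{4}
$$

Its $G_{zu}$ is invertible. A chain therefore has deficiency $(1,0)$, and its transpose has deficiency $(0,1)$. Since $A_{zv}=0$, every SCM is admissible for a network of chains and transposed chains.

Put

$$
\zeta=G_{zv}k,\qquad Z=\operatorname{sp}(\zeta)=\langle\mathcal J\rangle,\qquad U=\mathbb R\oplus\mathbb R\kappa\oplus Z.
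$$

Since $\dim U/Z=2$, Theorem 1 shows that a single chain is always identifiable.

Now take two chains, with data indexed by 1 and 2. For nonzero $\omega\in\mathbb F$, call $(p,q)\in U_1\times U_2$ an *$\omega$-relation* if $q=\omega p$. Let $W(\omega)$ be the image of the space of $\omega$-relations in the four dimensional space $U_1/Z_1\oplus U_2/Z_2$.

**Theorem 2.** Consider an NDS made of two tapped chains, each possibly transposed.

(a) If neither or both are transposed, it is unidentifiable if and only if $\dim W(\omega)\ge3$ for some $\omega$.

(b) If exactly one is transposed, it is unidentifiable if and only if some $W(\omega)$ projects onto both $U_1/Z_1$ and $U_2/Z_2$.

This is also proved in the appendix. The unknown multiplier $\omega$ makes the condition nonlinear, and it has no counterpart in Theorem 1.

## IV. Dependence on Subsystem Parameters

We first record where the conjecture is true.

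**Corollary 1.** If a rational family has total deficiency at most one for almost all $w$, then identifiability is a generic property of that family.

*Proof.* The deficiency is constant outside a proper algebraic set. If it is $(0,0)$, the NDS is identifiable there. Otherwise, after transposing if necessary, choose the vector $k$ of Theorem 1 with coefficients in the field $\mathbb R(w)$. Outside a proper algebraic set, $k$ specializes to a valid nonzero vector, and the three ranks in (3) equal their values over $\mathbb R(w)$. ◇

By the Tarski–Seidenberg theorem, the gains at which a zero pattern is identifiable form a semialgebraic set defined over $\mathbb Q$. The main result says that essentially every such set occurs at total deficiency two.

**Theorem 3.** Let $\mathcal S\subset\mathbb R^r$, $r\ge0$, be a semialgebraic set defined over $\mathbb Q$. There are two tapped chains, with gains $w_1,\dots,w_n$ in total, and Laurent monomials $\nu_1,\dots,\nu_r$ in $w_{r+1},\dots,w_n$, with the following property. For all nonzero gains, and whichever of the two chains are transposed,

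$$
\text{the NDS is identifiable}\iff(w_1\nu_1,\dots,w_r\nu_r)\in\mathcal S .
$$

The two patterns can be computed in polynomial time from an existential formula for $\mathbb R^r\setminus\mathcal S$.

The proof is in the appendix. Replacing $w_j$ by $w_j\nu_j$ for $j\le r$ is an invertible change of coordinates on the nonzero gains, and it preserves the positive orthant. For example, $\mathcal S=\{\theta:\theta^2=2\}$ gives a pattern that is identifiable for some positive gains but for no nonzero rational gains.

**Corollary 2.** Fix integers $\alpha,\beta\ge0$. Identifiability is a generic property of every rational family satisfying $d_y\le\alpha$ and $d_u\le\beta$ almost everywhere, if and only if $\alpha+\beta\le1$. When $\alpha+\beta\ge2$, there is a counterexample with two zero-pattern subsystems and positive gains.

*Proof.* Corollary 1 gives sufficiency. For necessity, apply Theorem 3 with $\mathcal S=\{\theta:\theta>1\}$. Both outcomes occur on open sets of positive gains. The choices of transposition give the deficiencies $(2,0)$, $(1,1)$ and $(0,2)$. ◇

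Let $\forall\mathbb R$ and $\exists\forall\mathbb R$ be the classes of problems that reduce in polynomial time to deciding universal and existential–universal sentences over the reals, respectively [12]. The class $\forall\mathbb R$ contains coNP.

**Corollary 3.** Consider NDSs made of two tapped chains, given by their pattern matrices, with any fixed choice of transpositions.

(a) Deciding identifiability when all gains equal 1 is $\forall\mathbb R$-complete.

(b) Deciding whether the NDS is identifiable for almost all gains is $\forall\mathbb R$-hard.

(c) Deciding whether some nonzero gains make it identifiable is $\exists\forall\mathbb R$-complete.

*Proof.* Theorem 3 with $r=0$ gives hardness in (a) and (b). For (c), given a sentence $\exists s\,\forall x\,\psi(s,x)$, take $\mathcal S=\{(\theta,\theta'):\forall x\,\psi(\theta+\theta',x)\}$. Every real number is a sum of two nonzero ones, so this proves hardness.

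If the NDS has $m_x$ states, then $H(\Phi_1)=H(\Phi_2)$ exactly when their first $2m_x+1$ Markov parameters agree. Since $A_{zv}=0$, these are computed from the gains and SCMs by arithmetic circuits of polynomial size. Unidentifiability is thus an existential formula of polynomial size in the gains. This gives membership in (a) and (c). ◇

In these results the subsystem dimensions grow while $N=2$. The next theorem shows that the conjecture also fails in arbitrarily large networks of fixed subsystems.

**Theorem 4.** Let an NDS consist of $N_1\ge1$ chains $\Sigma(\{4\},\{7\})$ and $N_2\ge1$ transposed chains $\Sigma(\{4,10\},\{3\})$, each with its own nonzero gains. Let $\theta_i$ be the value of $-c_{10}a_5a_6\cdots a_{10}/c_4$ in the $i$-th transposed chain.

(a) If some $\theta_i$ is positive, the NDS is unidentifiable.

(b) If the $\theta_i$ are negative and pairwise distinct, the NDS is identifiable.

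The proof is in the appendix. If the gains are drawn independently from densities symmetric about zero, this NDS is identifiable with probability exactly $2^{-N_2}$.

Each subsystem in Theorem 4 has three internal signals, and two would not suffice. Indeed, suppose that every $v(i)$ and $z(i)$ is scalar. Then either $d_y=d_u=0$, or some $G_{yv}(i)$ or $G_{zu}(i)$ vanishes. In the latter case, a lone self-connection of that subsystem cannot be detected. Identifiability is then equivalent to $d_y=d_u=0$, which is a generic property.

## V. A Numerical Example

The failure at total deficiency two can be checked by hand on a single subsystem:

$$
\begin{aligned}
\delta x_1&=v_1, & \delta x_2&=a_{21}x_1+v_2,\\
\delta x_3&=a_{31}x_1+a_{32}x_2, & \delta x_4&=a_{41}x_1+a_{42}x_2+a_{43}x_3,\\
y&=x_3+v_3, & z&=x_4+u.
\end{aligned}
$$

Let all $a_{ij}$ be positive. The deficiency is $(2,0)$. Replacing the unit coefficients by arbitrary nonzero gains only rescales signals. We show that

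$$
\text{this NDS is identifiable}\iff a_{41}a_{32}\le a_{31}a_{42}. \tag{5}
$$

Rescaling the states and signals makes $a_{21}=a_{32}=a_{43}=1$ and preserves the inequality. For $\Phi=\operatorname{col}(\phi_1,\phi_2,\phi_3)$, put

$$
\gamma=a_{41}-a_{31}a_{42},\qquad \eta=\phi_1,\qquad \xi=a_{31}\phi_1+\phi_2,\qquad \sigma=\phi_3.
$$

Direct substitution gives

$$
H(\Phi)=\frac{\sigma+\tau^2(\xi+\eta\tau)}{1-\gamma\eta\tau^2-\tau^2(a_{42}+\tau)(\xi+\eta\tau)} .
$$

The value at $\tau=0$ determines $\sigma$. Compare two SCMs with the same $\sigma$ and with coordinates $(\xi,\eta)$ and $(\xi+\bar\xi,\eta+\bar\eta)$. After cross multiplication, their TFMs agree exactly when

$$
\begin{bmatrix}1+\sigma a_{42}&\sigma\gamma\\ \sigma&1+\sigma a_{42}\end{bmatrix}
\begin{bmatrix}\bar\xi\\ \bar\eta\end{bmatrix}=0,
\qquad \sigma\bar\eta+\gamma(\xi\bar\eta-\eta\bar\xi)=0 . \tag{6}
$$

The determinant of the matrix is $(1+\sigma a_{42})^2-\gamma\sigma^2$.

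- If $\gamma<0$, it is positive for every real $\sigma$, so $\bar\xi=\bar\eta=0$.
- If $\gamma=0$, it vanishes only at $\sigma=-1/a_{42}$, where (6) still forces $\bar\xi=\bar\eta=0$.
- If $\gamma>0$, it vanishes at $\sigma=-1/(a_{42}+\sqrt\gamma)$. For a nonzero null vector $(\bar\xi,\bar\eta)$, the last equation can be solved for $(\xi,\eta)$.

This proves (5). For independent positive gains with a common density, the probability of identifiability is exactly $1/2$.

To be concrete, set all gains except $a_{41}$ to 1. With $a_{41}=1/2$ the NDS is identifiable. With $a_{41}=5$, every SCM $\Phi=\operatorname{col}(\eta,-\tfrac14-3\eta,1)$ gives

$$
H(\Phi)=\frac{2-\tau}{2-\tau+\tau^2}.
$$

Even the presence of the link into $v_1$ cannot be detected. At $\eta=0$, the closed loop eigenvalues are $0$, $-1/2$ and a pair of modulus $1/\sqrt2$. The ambiguity therefore occurs among stable discrete time networks.

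Neither $G_{yv}=[\tau^2+\tau^3,\ \tau^2,\ 1]$ nor $G_{zu}=1$ depends on $a_{41}$. Corollary 1 of the arXiv version of [1] asserts an exact general criterion in terms of these two TFMs alone, so it cannot hold as stated. Its proof interchanges the factors in $\operatorname{vec}(AXB)=(B^T\otimes A)\operatorname{vec}X$. That corollary is not used here.

## VI. Concluding Remarks

The rank hypotheses of [1] can be relaxed by one unit, over the whole network, while keeping both genericity and a simple exact test. With two units, identifiability of a zero pattern can express an arbitrary semialgebraic condition over $\mathbb Q$ on monomials in its nonzero gains, and verifying it is $\forall\mathbb R$-complete.

Two questions are left open. The first is whether identifiability at almost every unconstrained SCM is a generic property of the subsystem parameters. The second is whether a physical restriction, such as passivity, restores genericity at larger deficiencies.

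## Appendix: Proof of Some Technical Results

### Proof of Theorem 1

Pad $k$, $R_v$ and $R_z$ with zeros for the other subsystems. Let $\mathcal R\neq0$ be the column space of $\operatorname{col}(R_v,R_z)$ in the real space of all pairs $(v,z)$. Put

$$
\Gamma_0=\{(v,0)\},\qquad \Gamma_1=\{(v,A_{zv}v)\}.
$$

The graphs $C_\Phi=\{(\Phi z,z)\}$ of admissible SCMs are exactly the common complements of $\Gamma_0$ and $\Gamma_1$. Moreover,

$$
\dim\operatorname{sp}(k-\Phi G_{zv}k)=\operatorname{rank}(R_v-\Phi R_z)=\dim\mathcal R-\dim(\mathcal R\cap C_\Phi).
$$

The left side is unchanged when $k$ is multiplied by a nonzero element of $\mathbb F$. By Lemma 1(b), the NDS is unidentifiable exactly when some $C_\Phi$ contains a hyperplane of $\mathcal R$.

By Lemma 2, this holds exactly when some hyperplane of $\mathcal R$ meets each $\Gamma_j$ only in $0$. Such a hyperplane exists if and only if $\dim(\mathcal R\cap\Gamma_j)\le1$ for $j=0,1$. Finally,

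$$
\begin{aligned}
\dim(\mathcal R\cap\Gamma_0)&=\dim\mathcal R-\operatorname{rank}R_z,\\
\dim(\mathcal R\cap\Gamma_1)&=\dim\mathcal R-\operatorname{rank}(R_z-A_{zv}R_v).
\end{aligned}
$$

Negating the condition gives (3). ◇

### Proof of Theorem 2

**(a)** By transposition, assume that neither chain is transposed. Then $d_u=0$, and $\ker G_{yv}$ consists of the vectors $k=\operatorname{col}(\omega_1k_1,\omega_2k_2)$ with $\omega_1,\omega_2\in\mathbb F$.

As $\Phi$ varies, $\Phi G_{zv}k$ ranges over all vectors with entries in $\omega_1Z_1+\omega_2Z_2$. Hence

$$
\min_\Phi\ \dim\operatorname{sp}(k-\Phi G_{zv}k)=\dim\frac{\omega_1U_1+\omega_2U_2}{\omega_1Z_1+\omega_2Z_2}. \tag{a.1}
$$

Indeed, the span on the left always maps onto the quotient. Equality is attained by moving each entry of $k$ into a fixed complement of the denominator.

If exactly one $\omega_i$ is zero, (a.1) equals 2. If both are nonzero, the map $([p],[q])\mapsto[\omega_1p+\omega_2q]$ sends $U_1/Z_1\oplus U_2/Z_2$ onto the quotient. Its kernel is $W(-\omega_1/\omega_2)$. Thus (a.1) equals $4-\dim W(-\omega_1/\omega_2)$, and Lemma 1(b) gives the claim.

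**(b)** By transposition, assume that chain 2 is the transposed one. Write $\Phi^{ij}$ for the block of $\Phi$ from subsystem $j$ to subsystem $i$. Then (2) reads $\Delta\mathbf q^\perp\subset\mathbb F\mathbf p$, where $\mathbf q^\perp=\ker\mathbf q^T$ and

$$
\mathbf p=\begin{bmatrix}k_1-\Phi_2^{11}\zeta_1\\ -\Phi_2^{21}\zeta_1\end{bmatrix},\qquad
\mathbf q^T=\begin{bmatrix}-\zeta_2^T\Phi_1^{21}&\ \ k_2^T-\zeta_2^T\Phi_1^{22}\end{bmatrix}.
$$

We have

$$
\operatorname{sp}(\mathbf p)+Z_1=U_1,\qquad \operatorname{sp}(\mathbf q)+Z_2=U_2, \tag{a.2}
$$

so both spans have dimension at least 2.

Suppose that the inclusion holds with $\Delta\ne0$. Since $\mathbf q^\perp$ is a hyperplane, $\operatorname{rank}\Delta\le2$. If $\Delta\mathbf q^\perp=0$, then $\mathbf q^T$ is proportional to a real row of $\Delta$, which contradicts $\dim\operatorname{sp}(\mathbf q)\ge2$. Hence $\Delta\mathbf q^\perp=\mathbb F\mathbf p$. Since $\mathbf p\in\operatorname{im}\Delta$ and $\dim\operatorname{sp}(\mathbf p)\ge2$, the rank is exactly 2.

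It follows that $\ker\Delta\subset\mathbf q^\perp$, for otherwise $\Delta\mathbf q^\perp$ would equal $\operatorname{im}\Delta$. Write $\Delta=F_1F_2^T$, where $F_1,F_2$ are real and each has two independent columns. Then $\mathbf q=F_2\operatorname{col}(q_1,q_2)$ for some $q_1,q_2\in\mathbb F$, and $F_2^T\mathbf q^\perp=\mathbb F\operatorname{col}(q_2,-q_1)$. Therefore

$$
\omega\mathbf p=F_1\operatorname{col}(q_2,-q_1)
$$

for some $\omega\ne0$. This gives $\omega\operatorname{sp}(\mathbf p)=\operatorname{sp}(\mathbf q)$. By (a.2), $W(\omega)$ projects onto both summands.

Conversely, suppose that $W(\omega)$ projects onto both summands. On the space of $\omega$-relations, the two projections have kernels of codimension 2. A common complement, given by Lemma 2, yields a plane $P$ with $U_1=P\oplus Z_1$ and $U_2=\omega P\oplus Z_2$.

Choose $\Phi^{11}$ so that the entries of $\hat p=k_1-\Phi^{11}\zeta_1$ form a basis of $P$. Choose $\Phi^{22}$ so that the entries of $[q_1,\ q_2]=k_2^T-\zeta_2^T\Phi^{22}$ form a basis of $\omega P$. There is a real invertible matrix $F$ with $F\operatorname{col}(q_2,-q_1)=\omega\hat p$. The distinct SCMs

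$$
\Phi_1=\begin{bmatrix}\Phi^{11}&F\\0&\Phi^{22}\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}\Phi^{11}&0\\0&\Phi^{22}\end{bmatrix}
$$

then satisfy (2). ◇

### Proof of Theorem 3

We translate the condition $\theta\notin\mathcal S$ successively into equations, incidences, a polynomial product and unidentifiability. The first two steps are standard [10], [11]. They are given in full because their exact form matters.

**Step 1: Equations.** Start from an existential formula for $\mathbb R^r\setminus\mathcal S$, and push negations to the atoms. Represent the atoms $f=0$, $f\ne0$, $f\ge0$ and $f>0$ by the vanishing of $f$, $fs-1$, $f-s^2$ and $fs^2-1$, respectively, with a new variable $s$ for each occurrence. Represent conjunction by a sum of squares and disjunction by a product. This gives one arithmetic circuit, which has a real zero with first arguments $\theta$ exactly when $\theta\notin\mathcal S$.

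Introduce a variable for each gate, and put $\xi_0=1$. The equation $\xi_0=\xi_0\xi_0+\xi_m$ forces $\xi_m=0$. With 0 and 1 available, sums, differences, products and integer constants can all be expressed by equations

$$
\xi_k=\xi_i\xi_j+\xi_m. \tag{a.3}
$$

We obtain a system of such equations, of polynomial size. It has a real solution with $\xi_0=1$ and $(\xi_1,\dots,\xi_r)=\theta$ exactly when $\theta\notin\mathcal S$.

**Step 2: Incidences.** Represent points and lines of the projective plane by vectors $\pi,\rho\in\mathbb R^3$, incident when $\pi^T\rho=0$. A point with $\pi_0\neq0$ has affine coordinates $(X,Y)=(\pi_1/\pi_0,\pi_2/\pi_0)$. Each vector receives a *type*, which marks each coordinate as $0$, as free ($*$), or as prescribed and nonzero ($\bullet$). If a type has exactly one $\bullet$, the prescribed value does not affect solvability, because the vector can be rescaled.

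Take one point $P_j$ for each variable $\xi_j$. Its type is $(\bullet,\bullet,\bullet)$ for $j=0$, $(\bullet,\bullet,*)$ for $1\le j\le r$, and $(\bullet,*,*)$ otherwise. Rescaling the two axes preserves types and incidences, so we may assume $P_0=(1,1)$. For $1\le j\le r$, the abscissa of $P_j$ is then

$$
\theta_j=\frac{\pi_{j,1}/\pi_{j,0}}{\pi_{0,1}/\pi_{0,0}}, \tag{a.4}
$$

where the right side uses the original prescribed coordinates.

Require all $P_j$ to lie on one line of type $(0,*,\bullet)$. This line is $Y=X$, so $P_j=(\xi_j,\xi_j)$ with $\xi_0=1$ and $\xi_j=\theta_j$ for $1\le j\le r$.

Two finite points have equal abscissas exactly when they share a line of type $(*,\bullet,0)$. They have equal ordinates exactly when they share one of type $(*,0,\bullet)$. For each equation (a.3), use such lines to construct

$$
A=(1,\xi_i),\qquad B=(0,\xi_m),\qquad C=(\xi_j,\xi_k),
$$

where $A,C$ have type $(\bullet,*,*)$ and $B$ has type $(\bullet,0,*)$. Then add the following.

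1. A line of type $(0,*,\bullet)$ through $A$. It is $Y=\xi_iX$.
2. A point $Q$ of type $(0,\bullet,*)$ on that line. It is the point at infinity of slope $\xi_i$.
3. A line of type $(*,*,\bullet)$ through $Q$ and $B$. It is $Y=\xi_iX+\xi_m$.

These objects exist and are unique for all real values of the variables. Requiring $C$ to lie on the last line is exactly (a.3). Thus, for any nonzero prescribed values, the free coordinates can be chosen to satisfy all required incidences if and only if $\theta\notin\mathcal S$.

**Step 3: One polynomial product.** Number the points $\alpha=0,\dots,n_p-1$, giving $P_j$ the number $j$. Number the lines $\beta=0,1,\dots$, starting with $Y=X$. Put

$$
g=\sum_\alpha\tau^{5\alpha}\big(\pi_{\alpha,0}+\pi_{\alpha,1}\tau+\pi_{\alpha,2}\tau^2\big),\qquad
h=\sum_\beta\tau^{5n_p\beta}\big(\rho_{\beta,2}+\rho_{\beta,1}\tau+\rho_{\beta,0}\tau^2\big).
$$

Different pairs $(\alpha,\beta)$ contribute to disjoint ranges of exponents in $gh$. The coefficient of $\tau^{5\alpha+5n_p\beta+2}$ is $\pi_\alpha^T\rho_\beta$.

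Let $\mathcal K_g,\mathcal K_h$ be the positions of the prescribed coefficients, and $\mathcal J_g,\mathcal J_h$ those of the free ones. The numbering ensures that $0\in\mathcal K_g\cap\mathcal K_h$. Let $g_0,h_0$ be the prescribed parts of $g,h$, and put

$$
D=\max(\mathcal K_g\cup\mathcal J_g)+\max(\mathcal K_h\cup\mathcal J_h).
$$

Let $\mathcal J_f$ be $\{0,\dots,D\}$ with the exponents of the required incidences removed. Then $\theta\notin\mathcal S$ if and only if there exist

$$
g\in g_0+\langle\mathcal J_g\rangle,\quad h\in h_0+\langle\mathcal J_h\rangle\quad\text{with}\quad gh\in\langle\mathcal J_f\rangle. \tag{a.5}
$$

**Step 4: The two chains.** Put $\ell=2D+1$ and

$$
\begin{aligned}
\mathcal K_1&=\ell+\mathcal K_g, & \mathcal J_1&=(\ell+\mathcal J_g)\cup\{3\ell\},\\
\mathcal K_2&=3\ell+\mathcal K_h, & \mathcal J_2&=\{1,\dots,D\}\cup(\ell+\mathcal J_f)\cup(3\ell+\mathcal J_h).
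\end{aligned}
$$

The chains $\Sigma(\mathcal K_i,\mathcal J_i)$ have polynomial size. Given nonzero gains, define the prescribed values by $\kappa_1=\tau^\ell g_0$ and $\kappa_2=\tau^{3\ell}h_0$. By (4) and (a.4), in the gains of chain 1,

$$
\theta_j=c_{\ell+5j+1}\cdot\frac{a_{\ell+5j+1}\,c_\ell}{c_{\ell+5j}\,a_{\ell+1}\,c_{\ell+1}} .
$$

This has the required form $w_j\nu_j$, with $w_j=c_{\ell+5j+1}$. It remains to show that each of the two conditions in Theorem 2 is equivalent to (a.5).

Every element of $U_1$ or $U_2$ can be written uniquely as $p_0+\tau^\ell p_1+\tau^{3\ell}p_3$, with components of degree at most $D$. In these components,

$$
\begin{aligned}
U_1&=\mathbb R\times\big(\mathbb Rg_0+\langle\mathcal J_g\rangle\big)\times\mathbb R,\\
U_2&=\langle\{0,\dots,D\}\rangle\times\langle\mathcal J_f\rangle\times\big(\mathbb Rh_0+\langle\mathcal J_h\rangle\big).
\end{aligned}
$$

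Because $0\in\mathcal K_g\cap\mathcal K_h$, the class of $(p,q)$ in $U_1/Z_1\oplus U_2/Z_2$ has coordinates

$$
\big(p_0(0),\,p_1(0);\ q_0(0),\,q_3(0)\big).
$$

Suppose that (a.5) holds, and take $\omega=h$. The relations $(1,h)$, $(\tau^\ell g,\tau^\ell gh)$ and $(\tau^{3\ell},\tau^{3\ell}h)$ have classes

$$
(1,0;h(0),0),\qquad(0,g(0);0,0),\qquad(0,0;0,h(0)).
$$

Since $g(0)h(0)\ne0$, both conditions of Theorem 2 hold.

Conversely, suppose that either condition holds for some $\omega$. Then $W(\omega)$ projects onto at least one summand, since otherwise its dimension is at most 2 and neither condition holds. We claim that every $\omega$-relation satisfies

$$
q_i=\omega p_i\qquad(i=0,1,3). \tag{a.6}
$$

Associate with $p$ the linear form $\tilde p=p_0X_0+p_1X_1+p_3X_3$ over $\mathbb F$. Any two relations $(p,q)$ and $(p',q')$ satisfy $pq'=p'q$. The sums $i+j$ with $i\le j$ in $\{0,1,3\}$ are distinct, and products of components have degree less than $\ell$. Comparing blocks of coefficients therefore gives

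$$
\tilde p\,\tilde q'=\tilde p'\,\tilde q\quad\text{in }\mathbb F[X_0,X_1,X_3]. \tag{a.7}
$$

Suppose that $W(\omega)$ projects onto $U_1/Z_1$. Choose two relations whose first classes are $(1,0)$ and $(0,1)$. Then $p_0p_1'-p_1p_0'$ equals 1 at $\tau=0$, so $\tilde p$ and $\tilde p'$ are not proportional.

By unique factorization, (a.7) gives $\tilde q=\omega'\tilde p$ for some $\omega'\in\mathbb F$. Substituting $X_i=\tau^{i\ell}$ shows that $\omega'=\omega$. Applying (a.7) to $(p,q)$ and an arbitrary relation, and canceling $\tilde p$, proves (a.6). If $W(\omega)$ projects onto $U_2/Z_2$, the same argument applies with $p$ and $q$ exchanged, using components 0 and 3.

Since $U_1$ and $U_2$ are products, (a.6) splits every relation into three relations, one in each component.

- Those in component 0 form a space of dimension at most one, because $p_0\in\mathbb R$. Their classes have the form $(*,0;*,0)$.
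- Those in component 1 have classes $(0,*;0,0)$.
- Those in component 3 have classes $(0,0;0,*)$.

Either condition of Theorem 2 thus requires a nonzero class from both component 1 and component 3.

From component 3 we get $q_3=\omega p_3$ with $p_3\in\mathbb R$ and $q_3(0)\ne0$. So $\omega$ is a nonzero real multiple of some $h\in h_0+\langle\mathcal J_h\rangle$. From component 1 we get a nonzero real multiple $p_1$ of some $g\in g_0+\langle\mathcal J_g\rangle$, with $\omega p_1\in\langle\mathcal J_f\rangle$. This is (a.5). ◇

### Proof of Theorem 4

Put $T=\tau^4$ and $s=\tau^3$. Rescaling individual internal signals does not affect identifiability. We may therefore assume that $\kappa=T$ and $\zeta=Ts$ for the first kind of chain, and that $\kappa=T(1-\theta_is^2)$ and $\zeta=s$ for the second.

**(a)** Let $\theta_i=x^2$ with $x$ real, and pair this chain with one of the first kind. For $\omega=1-xs$, both

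$$
(1,\ 1-xs)\qquad\text{and}\qquad\big(T(1+xs),\ T(1-\theta_is^2)\big)
$$

are $\omega$-relations. By Theorem 2(b), the pair is unidentifiable. Extending its two SCMs by zeros shows that the whole NDS is unidentifiable.

**(b)** Order the internal inputs as follows: the first inputs of the untransposed chains, their second inputs, and the inputs of the transposed chains. Order the internal outputs dually. Put

$$
\Theta=\operatorname{diag}(\theta_i),\qquad E_1=\operatorname{col}(I_{N_1},0),\qquad E_2=[I_{N_2},\ 0].
$$

In Lemma 1 we can take $K=\operatorname{col}(I,TE_1)$ and $L=[I,\ T(I-s^2\Theta)E_2]$. The matrix $G_{zv}K$ is $Ts$ times a constant matrix, and $LG_{zv}$ is $s$ times a constant matrix. Hence there are real matrices $A,B,X,Y$ with

$$
(I-\Phi_2G_{zv})K=\begin{bmatrix}I+TsA\\ T(E_1+sY)\end{bmatrix},\qquad
L(I-G_{zv}\Phi_1)=\big[I-sX,\ \ T(I-s^2\Theta)E_2+sB\big].
$$

Define

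$$
M_1=T(E_1+sY)(I+TsA)^{-1},\qquad M_2=(I-sX)^{-1}\big(T(I-s^2\Theta)E_2+sB\big).
$$

The image in (2) is $\ker[-M_1,\ I]$, and the kernel in (2) is $\operatorname{im}\operatorname{col}(-M_2,I)$. With $\Delta$ partitioned accordingly, $H(\Phi_1)=H(\Phi_2)$ means

$$
M_1\Delta_{11}M_2-M_1\Delta_{12}-\Delta_{21}M_2+\Delta_{22}=0. \tag{a.8}
$$

Expand (a.8) as a power series in $T$ and $s$. Each of $0,4,7,8,10$ has exactly one representation $4i+3j$ with integers $i,j\ge0$. So the coefficients of $1$, $T$, $Ts$, $T^2$ and $Ts^2$ vanish separately.

The coefficient of $1$ gives $\Delta_{22}=0$. That of $T^2$ gives $E_1\Delta_{11}E_2=0$, so $\Delta_{11}=0$. The other three then give

$$
E_1\Delta_{12}+\Delta_{21}E_2=0,\qquad
Y\Delta_{12}+\Delta_{21}XE_2=0,\qquad
\Delta_{21}(X^2-\Theta)E_2=0 .
$$

Consequently,

$$
\Delta_{12}=-E_1^T\Delta_{21}E_2,\qquad
\Delta_{21}X=YE_1^T\Delta_{21},\qquad
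\Delta_{21}X^2=\Delta_{21}\Theta .
$$

Suppose that $\Delta\ne0$. The first identity shows that $\Delta_{21}\ne0$. By the second, its row space is invariant under right multiplication by $X$. Its complexification thus contains a row $\eta\neq0$ with $\eta X=x\eta$ for some $x\in\mathbb C$. The third identity gives $\eta\Theta=x^2\eta$.

Since the $\theta_i$ are distinct, $\eta$ is a multiple of a coordinate row $e_i^T$. Then $x=X_{ii}$ is real and $\theta_i=x^2\ge0$, a contradiction. Hence $\Delta=0$. ◇
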